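# Stochastic Fixed Point Optimization Without Convexity or Error Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the stochastic fixed point optimization algorithm. Iiduka introduced it for classifier ensemble and showed that it converges in probability for a strictly convex objective, independent samples, and vanishing nonsummable step sizes. We prove that, for arbitrary fixed-point closed quasi-nonexpansive mappings, the algorithm has the same limit dynamics as stochastic approximation with the exact projection. No error bound is needed. Under the same step-size conditions, this lets us treat nonconvex nonsmooth objectives, stochastic gradients with only a first moment, and samples that mix arbitrarily slowly. The iterates approach the stationary set on average, and the last iterate converges in probability to the solution set if every stationary point is a solution. This condition and the mixing condition are both necessary. We also prove almost sure convergence, find the exact exponential rate of convergence in probability in the convex case, and characterize the step ranges that are safe for every line search.**

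***Index Terms*—classifier ensemble, differential inclusion, fixed point, large deviations, nonconvex stochastic optimization, quasi-nonexpansive mapping**

## I. Introduction

The *classifier ensemble problem* asks for weights with which to combine given classifiers. When sparsity and diversity are required [2], it becomes the minimization of an expected loss over an intersection of convex sets. The *stochastic approximation* (SA) method [3] would need the projection onto this intersection at every step, and that projection is expensive.

Iiduka [1] avoided the projection by writing the constraint set as the fixed point set of a computable *quasi-nonexpansive* mapping $Q$ and applying $Q$ once per iteration. His main theorem [1, Theorem III.2] gives convergence in probability to the solution whenever the step sizes vanish and are not summable. It concerns a smooth, strictly convex objective, independent samples, and stochastic gradients with bounded second moments. It therefore excludes robust losses, such as the ramp and sigmoid losses, and dependent data.

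Convexity or monotonicity also underlies the hybrid steepest descent method and its extensions [4]–[7]. Nonmonotone operators are allowed in [8], under hypotheses on the generated sequence itself. Iiduka and Sakai [9] allow smooth nonconvex objectives. Their analysis is of regret type, with a fixed comparison point, and without convexity such bounds do not by themselves bring the iterates near the stationary set.

Random projection methods [10], [11] assume convexity or monotonicity together with *linear regularity*, an error bound on the constraints. The work closest to ours is that of Bianchi and Hachem [11]. Under these assumptions, with independent samples and square-summable step sizes, they show that the iterates follow a differential inclusion. (They allow infinitely many constraints and need no bounding set, whereas we do not go that far.) A nonconvex theory is available when the projection is exact [3], [13]–[15], or is computed by a second iteration on a faster time scale [12].

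Our goal is a nonconvex theory for the algorithm of [1] itself, with no further assumption on $Q$. The difficulty is that the correction $Q(x_n)-x_n$ need not be normal to the constraint set, and there is no bound of the order of the step size on its length. It thus cannot serve as the reflection term of the usual analysis. We instead use the fact that a correction moves the iterate no farther from any feasible point. Together with asymptotic feasibility, this identifies the limit dynamics (Lemmas A.1–A.3).

The main result, Theorem III.2, keeps the step-size conditions of [1, Theorem III.2] and removes convexity, smoothness, uniqueness of the solution, independence, and finite variance. Proposition III.1 shows that the conditions replacing convexity and independence cannot be weakened. Theorem III.3 shows that all cluster points are almost surely stationary. To our knowledge, this is new even for the deterministic hybrid steepest descent iteration. In the convex case, Theorem III.4 shows that replacing the projection by $Q$ costs nothing in the exponential rate of convergence.

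Several tools are borrowed. The ODE method, the noise conditions in Theorem III.3, and the use of critical values come from [3], [16], [17], and the chain rule condition comes from [13], [18]. Identifying a trajectory through its distances to test points is the idea of Bénilan and Brézis [19]. Lemma A.1 adapts an argument for unrestricted products of mappings [20]. The role of mixing is modeled on the Blum–Hanson theorem [21]. Large deviations for SA without fixed point constraints are studied in [22]–[24].

Section II states the problem, and Section III gives the convergence results. Section IV applies them to classifier ensemble, and Section V concludes. The proofs are in the appendices.

## II. Mathematical Preliminaries

### A. Definitions and Notation

Let $d_A(x)$ be the distance from $x\in\mathbb R^N$ to a set $A$. If $A$ is closed and convex, $P_A$ is the metric projection, and
$$\mathcal N_A(x):=\{u:\langle u,p-x\rangle\le0\ (p\in A)\}$$
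is the normal cone at $x\in A$. The symbol $\partial$ denotes the Clarke subdifferential. *Definable* refers to a fixed o-minimal structure on the real field [25], such as the one generated by the semialgebraic sets and the exponential function.

A mapping $Q$ with fixed point set $\mathrm{Fix}(Q)\neq\emptyset$ is *quasi-nonexpansive* if $\|Q(x)-p\|\le\|x-p\|$ for all $x\in\mathbb R^N$ and $p\in\mathrm{Fix}(Q)$. In that case $\mathrm{Fix}(Q)$ is closed and convex. The mapping is *fixed-point closed* if $x_n\to x$ and $Q(x_n)-x_n\to0$ imply $Q(x)=x$.

### B. Classifier Ensemble Problem and Its Existing Analysis

Given training data $(z_m,l_m)\in\mathbb R^N\times\mathbb R$ $(m=1,\dots,M)$, the problem in [1] is to minimize
$$f(x)=\frac1{2M}\sum_{m=1}^M(\langle z_m,x\rangle-l_m)^2\tag{1}$$
subject to
$$x\in\mathbb R^N_+,\qquad\|x\|_1-\theta_1\le0,\qquad\theta_2-\langle b,x\rangle+\sum_{m=1}^M\langle z_m,x\rangle^2\le0.\tag{2}$$
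Here $\theta_1,\theta_2$ are parameters and $b$ is the sum of the coordinatewise squares of the $z_m$. We assume that (2) is feasible.

The subgradient projection for a convex constraint $c\le0$ fixes $x$ if $c(x)\le0$. Otherwise, it maps $x$ to $x-c(x)u/\|u\|^2$, where $u\in\partial c(x)$ is a Borel selection. Let $R_1:=P_{\mathbb R^N_+}$, and let $R_2,R_3$ be the subgradient projections for the other two constraints. For positive weights $\omega_i$ with sum $1$, the mapping
$$Q:=\tfrac12\left[\mathrm{Id}+\omega_1R_1+\omega_2R_2+\omega_3R_3\right]\tag{3}$$
is quasi-nonexpansive and fixed-point closed, and $\mathrm{Fix}(Q)$ is the set defined by (2) [1, Section II-C].

The analysis in [1] uses strict convexity of (1). This holds only when the $z_m$ span $\mathbb R^N$, and it fails, for instance, when two classifiers agree on the training data. Section IV covers that case as well.

### C. General Fixed Point Problem Formulation

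**Problem II.1** *Let $Q_1,\dots,Q_J\colon\mathbb R^N\to\mathbb R^N$ be Borel, quasi-nonexpansive, and fixed-point closed. Let $C$ be compact and convex, let $f\colon\mathbb R^N\to\mathbb R$ be locally Lipschitz, and suppose that*
$$K:=C\cap\bigcap_{i=1}^J\mathrm{Fix}(Q_i)\ne\emptyset.$$
*Find a point of $X^\star:=\operatorname{argmin}_Kf$.*

We write $f^\star:=\min_Kf$ and $\Delta:=\operatorname{diam}C$. The samples and the oracle satisfy the following conditions.

**(B1)** The sequence $(\xi_n)_{n\ge0}$ is stationary, with values in a Polish space $\Xi$ and marginal law $\mu$. For all Borel sets $A,A'$,
$$\lim_{n\to\infty}\mathbb P[\xi_0\in A,\ \xi_n\in A']=\mu(A)\mu(A').\tag{4}$$

**(B2)** The oracle consists of Borel mappings $\mathsf G\colon\mathbb R^N\times\Xi\to\mathbb R^N$ and $\iota\colon\Xi\to\{1,\dots,J\}$, with $\mu(\iota=i)>0$ for each $i$. For $x$ in any bounded set, $\|\mathsf G(x,\xi)\|$ is dominated by one $\mu$-integrable function of $\xi$.

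For an open ball $U$ and a vector $v$, put $\psi_{U,v}(\xi):=\sup_{y\in U}\langle\mathsf G(y,\xi),v\rangle$. This function is universally measurable and $\mu$-integrable. The *mean field* of the oracle is
$$D(x):=\Big\{g:\langle g,v\rangle\le\int\psi_{U,v}\,d\mu\ \text{ for all }v\text{ and all }U\ni x\Big\}.$$
It is locally bounded and has a closed graph. In its definition it suffices to use rational $v$ and balls with rational center and radius. The oracle is tied to $f$ by a chain rule.

**(B3)** For every Lipschitz curve $x(\cdot)$ and almost every $t$, we have $(f\circ x)'(t)=\langle g,\dot x(t)\rangle$ for all $g\in D(x(t))$.

The *stationary set* is
$$S:=\{x\in K:0\in D(x)+\mathcal N_K(x)\}.$$
It is nonempty and compact (Lemma A.5). The next proposition, proved in Appendix A, shows that the usual oracles qualify.

**Proposition II.1** *Let $f=\int F(\cdot,\xi)\,d\mu(\xi)$, where $F(\cdot,\xi)$ is Lipschitz on each bounded set with an integrable constant. Let $\mathsf G(x,\xi)\in\partial F(x,\xi)$ be Borel. Then (B3) holds in each of the following cases.*

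*(i) Each $F(\cdot,\xi)$ is continuously differentiable. Here $D=\{\nabla f\}$.*

*(ii) Each $F(\cdot,\xi)$ is convex. Here $D\subset\partial f$ and $S\subset X^\star$.*

*(iii) $\Xi$ is finite and each $F(\cdot,\xi)$ is definable. Here $D\subset\sum_\xi\mu(\{\xi\})\partial F(\cdot,\xi)$. If $K$ is also definable, then $f(S)$ is finite.*

## III. Stochastic Fixed Point Optimization Algorithm

For $J=1$, Algorithm 1 is the algorithm of [1]. For $J>1$, it evaluates one sampled mapping per iteration. The projected SA method is the case $J=1$, $Q_1=\mathrm{Id}$, $C=K$.

> **Algorithm 1**
>
> **Require:** $\alpha\in(0,1)$, $(\lambda_n)\subset(0,\infty)$, $x_0\in\mathbb R^N$. For $n=0,1,\dots$:
>
> 1. $y_n:=\alpha x_n+(1-\alpha)Q_{\iota(\xi_n)}(x_n)$
> 2. $x_{n+1}:=P_C[y_n-\lambda_n\mathsf G(y_n,\xi_n)]$

All theorems below assume (B1)–(B3). Step sizes are deterministic except in Subsection III-C. We use the error measure
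$$\mathrm{err}(x):=d_K(x)+\max\Big\{f(x)-\max_Sf,\ 0\Big\}.$$
If $S\subset X^\star$, this continuous function vanishes exactly on $X^\star$.

### A. Constant step-size rule

**Theorem III.1** *Let $\lambda_n:=\lambda$ for all $n$. Then*
$$\lim_{\lambda\downarrow0}\limsup_{n\to\infty}\mathbb E[\mathrm{err}(x_n)]=0,\qquad\lim_{\lambda\downarrow0}\limsup_{n\to\infty}\frac1n\sum_{k<n}\mathbb E[d_S(x_k)]=0.$$

Thus a small constant step size gives approximate feasibility and stationarity. All results of this section are proved in Appendix B.

### B. Diminishing step-size rule

The following is the main theorem.

**Theorem III.2** *Suppose that* (S1) $\lambda_n\to0$ *and* (S2) $\sum_n\lambda_n=\infty$. *Then:*

*(i) $\mathbb E[\mathrm{err}(x_n)]\to0$.*

*(ii) $\sum_{k<n}\lambda_k\mathbb E[d_S(x_k)]\big/\sum_{k<n}\lambda_k\to0$.*

*(iii) If $S\subset X^\star$, then $d_{X^\star}(x_n)\to0$ in probability and in mean square.*

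By Proposition II.1(ii), part (iii) contains [1, Theorem III.2]. Part (ii) says that an iterate drawn with probabilities proportional to the step sizes converges in probability to $S$. Neither the hypothesis of (iii) nor (4) can be relaxed.

**Proposition III.1** *(i) If $f$ is continuously differentiable, $\mathsf G=\nabla f$, and $S\not\subset X^\star$, then the conclusion of Theorem III.2(iii) fails for $J=1$, $Q_1=\mathrm{Id}$, $C=K$, and some $x_0$.*

*(ii) For every stationary sequence that violates (4), there are a strictly convex one-dimensional least-squares problem and step sizes satisfying (S1) and (S2) for which that conclusion fails.*

Mild additional conditions give almost sure stationarity of the last iterate.

**Theorem III.3** *Suppose that (S1), (S2), and one of the following hold:*

*(a) $\lambda_n=c/(n+1)$ for some $c>0$.*

*(b) The samples are independent, the dominating functions in (B2) are square integrable, and $\sum_n\lambda_n^2<\infty$.*

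*(c) The samples are independent, the dominating functions are bounded, and $\sum_ne^{-c/\lambda_n}<\infty$ for all $c>0$.*

*(d) $\Xi$ is a single point, so that the algorithm is deterministic.*

*Then $\mathrm{err}(x_n)\to0$ almost surely. If $f(S)$ has empty interior, then almost surely $f(x_n)$ converges and $d_S(x_n)\to0$.*

Next we determine the rate in the convex case. Let $\Xi=\{1,\dots,M\}$ with all $\mu_m>0$, and let $f=\sum_m\mu_mF_m$ and $\mathsf G(\cdot,m)=\nabla F_m$. A *control* is a measurable function $\pi$ from an interval $[0,T]$, $T>0$, to the probability vectors on $\Xi$. Its *cost* is $\int_0^TH(\pi(t))\,dt$, where $H(\pi):=\sum_m\pi_m\log(\pi_m/\mu_m)$. A *$\pi$-trajectory* is a Lipschitz curve in $K$ that satisfies
$$\dot x\in-\sum_m\pi_m\nabla F_m(x)-\mathcal N_K(x)\quad\text{a.e. on }[0,T].$$
When $X^\star=\{x^\star\}$, let $V(y)\in[0,\infty]$ be the infimum of the costs of controls having a trajectory from $x^\star$ to $y$. Let $I$ be the lower semicontinuous envelope of $V$.

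**Theorem III.4** *Suppose that $J=1$, the samples are independent, each $F_m$ is convex and continuously differentiable, and $X^\star=\{x^\star\}$. Suppose that $\lambda_n\to0$ and $\lambda_{n+1}^{-1}-\lambda_n^{-1}\to0$. Then, for every Borel set $\Gamma$,*
$$-\inf_{\operatorname{int}\Gamma}I\le\liminf_{n\to\infty}\lambda_n\log\mathbb P[x_n\in\Gamma]\le\limsup_{n\to\infty}\lambda_n\log\mathbb P[x_n\in\Gamma]\le-\inf_{\operatorname{cl}\Gamma}I.$$
*Moreover, $I$ is bounded away from zero outside each neighborhood of $x^\star$.*

For $\lambda_n=(n+1)^{-a}$ with $0<a<1$, the probability of an error of fixed size is therefore eventually at most $e^{-cn^a}$ for some $c>0$. The function $I$ depends only on the losses, $\mu$, and $K$. Hence Algorithm 1 has the same exponents as the projected SA method.

### C. Line search step-size rule

*Algorithm 2* is Algorithm 1 with $\lambda_n$ chosen from a deterministic range $[\underline\lambda_n,\overline\lambda_n]\subset(0,\infty)$ by a measurable rule that may inspect the samples. Convergence is asserted in [1, Corollary III.1] whenever $\overline\lambda_n\to0$ and $\sum_n\underline\lambda_n=\infty$. However, a step size that depends on $\xi_n$ biases the gradient. A guarantee for all rules needs exactly one more condition.

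**Theorem III.5** *Suppose that $\overline\lambda_n\to0$ and $\sum_n\underline\lambda_n=\infty$. If*
$$\lim_{n\to\infty}\ \sum_{k\ge n:\ \overline\lambda_n+\dots+\overline\lambda_k\le1}(\overline\lambda_k-\underline\lambda_k)=0,\tag{5}$$
*then the conclusions of Theorem III.2 hold for Algorithm 2 under every rule, with weights $\overline\lambda_k$ in (ii). If (5) fails, then (iii) fails for some rule on a strictly convex one-dimensional least-squares problem with independent samples.*

Condition (5) holds if $\underline\lambda_n/\overline\lambda_n\to1$. The counterexample does not use the particular Armijo rule of [1].

## IV. Application to Classifier Ensemble

**Corollary IV.1** *Apply Algorithm 1 with the single mapping (3), a ball $C$ containing $\mathrm{Fix}(Q)$ in its interior, and independent uniform samples from the training data. Suppose that $\lambda_n\log n\to0$ and $\sum_n\lambda_n=\infty$.*

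*(i) For any locally Lipschitz definable loss, with $\mathsf G$ a Borel selection of its subgradients, almost surely $f(x_n)$ converges and every cluster point of $(x_n)$ belongs to $S$.*

*(ii) For the loss (1) and arbitrary training data, $(x_n)$ converges almost surely to a point of $X^\star$, even if $X^\star$ is not a singleton.*

Part (i) covers the hinge, ramp, and sigmoid losses. Part (ii) gives convergence to a single solution without strict convexity or square-summable step sizes. The proof is in Appendix B.

## V. Conclusion

One evaluation of a fixed-point closed quasi-nonexpansive mapping per iteration produces the same limit dynamics as the exact projection. This extends the convergence theorem for the stochastic fixed point optimization algorithm to nonconvex nonsmooth objectives and dependent, heavy-tailed data, and it gives the exact exponential rate in the convex case. The analysis relies on finite dimension and a bounded set $C$. It does not give a rate in the nonconvex case.

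## Appendix A: Proofs of Proposition II.1 and Lemmas

If a curve $x(\cdot)$ in $K$ is differentiable at an interior time $t$, then
$$\langle u,\dot x(t)\rangle=0\qquad(u\in\mathcal N_K(x(t))),\tag{6}$$
because $s\mapsto\langle u,x(s)\rangle$ is maximal at $t$.

*Proof of Proposition II.1:* Let $U$ shrink to $x$. Upper semicontinuity of the Clarke subdifferential and dominated convergence show that each $g\in D(x)$ satisfies
$$\langle g,v\rangle\le\int\max_{u\in\partial F(x,\xi)}\langle u,v\rangle\,d\mu(\xi)\qquad(v\in\mathbb R^N).$$
In (i) and (ii), the right-hand side is the directional derivative $f'(x;v)$. In (iii), it is the support function of $\tilde D(x):=\sum_\xi\mu(\{\xi\})\partial F(x,\xi)$. Since also $\int\mathsf G(x,\xi)\,d\mu\in D(x)$, the assertions on $D$ follow, as does $S\subset X^\star$ in (ii).

The chain rule is clear in (i). In (ii), it holds because $s\mapsto f(x(s))-\langle g,x(s)\rangle$ is minimal at $t$ when $g\in\partial f(x(t))$. A locally Lipschitz definable function satisfies the chain rule with its Clarke subdifferential [13, Theorem 5.8]. Summing over $\xi$ gives (B3) in (iii), even with $\tilde D$ in place of $D$.

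If $K$ is definable, so is the set $\{x\in K:0\in\tilde D(x)+\mathcal N_K(x)\}\supset S$. It is thus a finite union of connected $C^1$ manifolds [25]. By the chain rule and (6), $f$ is constant along piecewise $C^1$ curves in this set, and hence on each of these manifolds. □

The next two lemmas are deterministic. A *run* is a sequence
$$y_k=\alpha x_k+(1-\alpha)Q_{i_k}(x_k),\qquad x_{k+1}=P_C[y_k-\lambda_kg_k],$$
with arbitrary indices $i_k$, vectors $g_k$, and positive nonsummable $\lambda_k$. Put $r_k:=\|Q_{i_k}(x_k)-x_k\|$. For $p\in C\cap\mathrm{Fix}(Q_{i_k})$, quasi-nonexpansivity gives
$$\|y_k-p\|^2\le\|x_k-p\|^2-\alpha(1-\alpha)r_k^2.$$
In particular, $\|y_k-x_k\|\le2d_K(x_k)$. Since $P_C$ is nonexpansive, for such $p$ we have
$$\|x_{k+1}-p\|\le\|x_k-p\|+\lambda_k\|g_k\|,\tag{7}$$
$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2-\alpha(1-\alpha)r_k^2-2\lambda_k\langle g_k,y_k-p\rangle+\lambda_k^2\|g_k\|^2.\tag{8}$$

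Let $t_k:=\sum_{l<k}\lambda_l$, and let $\nu(t):=k$ for $t_k\le t<t_{k+1}$. Consider a sequence of runs indexed by $j$, together with times $s_j\to\infty$. We suppress the dependence of the run on $j$ and define
$$W_j(a,b):=\{k:\nu(s_j+a)\le k<\nu(s_j+b)\},\qquad X_j(t):=x_{\nu(s_j+t)}.$$
Define $Y_j$ by $Y_j(0)=0$ and $Y_j(b)-Y_j(a)=\sum_{k\in W_j(a,b)}\lambda_kg_k$. We use the following conditions, for a constant $L$ and all real $a<b$:

- (R1) $\sup_{a\le t\le b}\lambda_{\nu(s_j+t)}\to0$.
- (R2) $\limsup_j\sum_{k\in W_j(a,b)}\lambda_k\|g_k\|\le L(b-a)$.
- (R3) $\{i_k:k\in W_j(a,b)\}=\{1,\dots,J\}$ for all large $j$.

By (R1), $\sum_{W_j(a,b)}\lambda_k\to b-a$, and $X_j$ takes values in $C$ on $[a,b]$ for large $j$. The sums in (R2) are monotone in $a$ and $b$. They are therefore at most $L(b-a)+o(1)$ uniformly for $a,b$ in a bounded interval. Subdividing $[a,b]$ gives $\max_{W_j(a,b)}\lambda_k\|g_k\|\to0$, and hence
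$$\sum_{k\in W_j(a,b)}\lambda_k^2\|g_k\|^2\to0.\tag{9}$$

**Lemma A.1** *Under (R1)–(R3), $d_K(X_j(t))\to0$ locally uniformly in $t$.*

*Proof:* Fix $a<b$ and $\epsilon>0$. We first show that, for all large $j$, some $t\in[a,b]$ satisfies $d_K(X_j(t))<\epsilon$. We may assume that the compact set $C_\epsilon:=\{x\in C:d_K(x)\ge\epsilon\}$ is nonempty.

For $p\in C_\epsilon$, the set $\mathcal I(p):=\{i:Q_i(p)\ne p\}$ is nonempty. Fixed-point closedness provides $\rho(p)>0$ such that
$$\|Q_i(x)-x\|\ge\rho(p)\quad\text{if }i\in\mathcal I(p)\text{ and }\|x-p\|\le2\rho(p).\tag{10}$$
Cover $C_\epsilon$ by finitely many open balls with centers $p\in C_\epsilon$ and radii $\rho(p)$, and let $\rho$ be the smallest radius. Summing (8) for a point of $K$ and using (9), we obtain, for large $j$,
$$\sum_{k\in W_j(a,b)}r_k^2\le\kappa:=\frac{\Delta^2+2\Delta L(b-a)+1}{\alpha(1-\alpha)}.\tag{11}$$

Divide $[a,b]$ into $\ell$ equal pieces, where $\ell\rho^2>\kappa$ and $L(b-a)/\ell<\rho$. For large $j$, the window of each piece uses every mapping and satisfies $\sum\lambda_k\|g_k\|<\rho$.

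Suppose that $X_j$ is in $C_\epsilon$ at the left endpoint of a piece, and let $p$ be the center of a covering ball containing that point. Let $k$ be the first index in the window of the piece with $i_k\in\mathcal I(p)$. All mappings used earlier in this window fix $p$, so (7) gives $\|x_k-p\|\le2\rho(p)$. By (10), $r_k\ge\rho$. By (11), this cannot happen in all $\ell$ pieces, which proves the first assertion.

By (7), $d_K(X_j(t'))\le d_K(X_j(t))+\sum_{W_j(t,t')}\lambda_k\|g_k\|$ for $t\le t'$. Apply the first assertion to each cell of a grid of mesh $h$ covering $[-T-h,T]$. This gives
$$\limsup_j\sup_{|t|\le T}d_K(X_j(t))\le\epsilon+2Lh.$$
Let $\epsilon,h\downarrow0$. □

**Lemma A.2** *Under (R1)–(R3), a subsequence of $(X_j,Y_j)$ converges locally uniformly to a pair $(x,Y)$ of $L$-Lipschitz curves on $\mathbb R$. The curve $x$ lies in $K$, and*
$$-\dot x(t)-\dot Y(t)\in\mathcal N_K(x(t))\quad\text{a.e.}$$
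*Along this subsequence, $y_{\nu(s_j+t)}\to x(t)$ locally uniformly as well.*

*Proof:* Inequality (7) with $p=P_K(X_j(a))$ gives
$$\|X_j(b)-X_j(a)\|\le2d_K(X_j(a))+\sum_{k\in W_j(a,b)}\lambda_k\|g_k\|.$$
By Lemma A.1 and (R2), both $X_j$ and $Y_j$ are $L$-Lipschitz up to a locally uniform $o(1)$. They are bounded at $0$, so the Arzelà–Ascoli argument yields the subsequence. Lemma A.1 also gives $x(t)\in K$ and, through $\|y_k-x_k\|\le2d_K(x_k)$, the last assertion.

Let $x$ and $Y$ be differentiable at $t$, and take $p\in K$ and $h>0$. Uniformly for $k\in W_j(t,t+h)$, we have $\|y_k-x(t)\|\le Lh+o(1)$. Sum (8) over this window, discard the terms $r_k^2$, and let $j\to\infty$. By (R2) and (9),
$$\|x(t+h)-p\|^2-\|x(t)-p\|^2\le-2\langle Y(t+h)-Y(t),x(t)-p\rangle+2L^2h^2.$$
Dividing by $2h$ and letting $h\downarrow0$ gives $\langle\dot x(t)+\dot Y(t),x(t)-p\rangle\le0$ for every $p\in K$. □

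A *trajectory* is a Lipschitz curve $x\colon\mathbb R\to K$ with $\dot x\in-D(x)-\mathcal N_K(x)$ almost everywhere. Let $B$ be an integrable function dominating $\|\mathsf G(y,\cdot)\|$ on $\{y:d_K(y)\le\Delta\}$. This set contains $y_k$ for $k\ge1$. Let $\Psi$ be the countable family consisting of $B$, the indicators of the sets $\{\iota=i\}$, and the functions $\psi_{U,v}$ with rational $U$ and $v$.

**Lemma A.3** *Suppose that the runs are realizations of Algorithm 1 satisfying (R1) and*
$$\sum_{k\in W_j(a,b)}\lambda_k\psi(\xi_k)\to(b-a)\int\psi\,d\mu\tag{12}$$
*for all $\psi\in\Psi$ and rational $a<b$. Then every subsequence of $(X_j)$ has a further subsequence converging locally uniformly to a trajectory.*

*Proof:* Applying (12) to $B$ and to the indicators gives (R2) and (R3), first for rational and then, by monotonicity, for real endpoints. Take a limit $(x,Y)$ from Lemma A.2. Let $Y$ be differentiable at $t$, and let $U\ni x(t)$ and $v$ be rational. If $a<t<b$ are rational and close to $t$, then $y_k\in U$ for all $k\in W_j(a,b)$ and large $j$. Hence
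$$\langle Y(b)-Y(a),v\rangle\le(b-a)\int\psi_{U,v}\,d\mu.$$
Dividing by $b-a$ and shrinking the interval shows that $\dot Y(t)\in D(x(t))$. □

**Lemma A.4** *For deterministic step sizes and times satisfying (R1), the limit (12) holds in $L^1$ for every integrable $\psi$. Consequently, every subsequence has a further subsequence along which the hypothesis of Lemma A.3 holds almost surely.*

*Proof:* If $\psi$ is simple, (4) implies that $c_i:=\mathrm{Cov}(\psi(\xi_0),\psi(\xi_i))\to0$. For every $m$, the variance of the sum in (12) is at most
$$(2m+1)c_0\Big(\max_{W_j(a,b)}\lambda_k\Big)\sum_{W_j(a,b)}\lambda_k+\Big(\sum_{W_j(a,b)}\lambda_k\Big)^2\sup_{i>m}|c_i|.$$
Let $j\to\infty$ and then $m\to\infty$. Replacing an integrable $\psi$ by a simple $\psi'$ changes the sum by at most $(b-a+o(1))\|\psi-\psi'\|_{L^1(\mu)}$ in $L^1$, so the general case follows. A diagonal argument gives the last assertion. □

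**Lemma A.5** *Every trajectory satisfies $(f\circ x)'=-\|\dot x\|^2$ almost everywhere. The set $S$ is nonempty and compact. For each $\delta>0$ there is $\tau(\delta)<\infty$ such that every trajectory spends total time at most $\tau(\delta)$ in $\{d_S\ge\delta\}$.*

*Proof:* Write $\dot x=-g-u$ with $g\in D(x)$ and $u\in\mathcal N_K(x)$. By (B3) and (6), $(f\circ x)'=\langle g,\dot x\rangle=-\|\dot x\|^2$.

Put $m(p):=d_{D(p)+\mathcal N_K(p)}(0)$ for $p\in K$. Then $\|\dot x\|\ge m(x)$, so
$$\int_{\mathbb R}m(x(t))^2\,dt\le\max_Kf-f^\star.\tag{13}$$
The mappings $D$ and $\mathcal N_K$ have closed graphs, and $D$ is locally bounded. Hence $p_n\to p$ and $m(p_n)\to0$ imply $p\in S$. It follows that $S$ is compact and that $m$ is bounded away from zero on each compact subset of $K\setminus S$. Trajectories exist by Lemmas A.3 and A.4, so (13) forces $S\ne\emptyset$. It also gives the bound $\tau(\delta)$. □

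## Appendix B: Proofs of the Results in Sections III and IV

*Proof of Theorems III.1 and III.2:* For a measurable curve $X$ in $C$, put
$$\Phi_T(X):=\mathrm{err}(X(T))+\frac1T\int_0^Td_S(X(t))\,dt.$$
This functional is bounded and is continuous under uniform convergence.

Fix $\epsilon>0$. Choose $\delta\in(0,\epsilon/3]$ such that $f\le\max_Sf+\epsilon/3$ on $K\cap\{d_S<\delta\}$. Then choose $T>\tau(\delta)$ with $\Delta\tau(\delta)/T\le\epsilon/3$. By Lemma A.5, every trajectory visits $\{d_S<\delta\}$ during $[0,T]$, and $f$ does not increase afterward. Its average distance to $S$ on $[0,T]$ is at most $\delta+\Delta\tau(\delta)/T$. Therefore,
$$\Phi_T(x)\le\epsilon\quad\text{for every trajectory }x.\tag{14}$$

Take any deterministic step sizes and times satisfying (R1). By Lemmas A.3 and A.4, every subsequence has a further subsequence along which $\limsup_j\Phi_T(X_j)\le\epsilon$ almost surely. The reverse Fatou lemma then gives
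$$\limsup_j\mathbb E[\Phi_T(X_j)]\le\epsilon.\tag{15}$$

For constant step sizes, (15) yields $\eta>0$ such that the expectation is at most $2\epsilon$ whenever $\lambda\le\eta$ and the window starts after time $1/\eta$. Indeed, otherwise we could select a sequence violating (15). Windows ending at $t_n$ give the first limit in Theorem III.1. Averaging over consecutive windows gives the second.

Under (S1) and (S2), condition (R1) holds for all $s_j\to\infty$. The choice $s_j=t_j-T$ in (15) proves Theorem III.2(i). The choice $s_j=jT$ proves (ii) by averaging over $j$, since
$$\sum_{k<n}\lambda_kd_S(x_k)=\int_0^{t_n}d_S(x_{\nu(t)})\,dt.$$
If $S\subset X^\star$, then $\mathrm{err}$ is bounded away from zero on $\{x\in C:d_{X^\star}(x)\ge\epsilon\}$. Thus (i) gives convergence in probability, and boundedness gives convergence in mean square. □

*Proof of Proposition III.1:* (i) If $x_0\in S\setminus X^\star$, then $-\nabla f(x_0)\in\mathcal N_K(x_0)$, so $x_n=x_0$ for all $n$.

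(ii) Suppose that (4) fails for $A,A'$, and put $q_n:=\mathbb P[\xi_0\in A,\ \xi_n\in A']$. Choose $n_0<n_1<\cdots$ with $q_{n_j}\to q\ne\mu(A)\mu(A')$. Set $\lambda_{n_j}:=1/(j+1)$, and set $\lambda_n:=2^{-n}$ for all other $n$.

Take $J=1$, $Q_1=\mathrm{Id}$, $C=[0,1]$, $x_0=0$, and $F(x,\xi)=\frac12(x-\mathbf 1_{A'}(\xi))^2$. The solution is $\mu(A')$, and
$$x_{n+1}=(1-\lambda_n)x_n+\lambda_n\mathbf 1_{A'}(\xi_n).$$
The numbers $a_n:=\mathbb E[x_n\mathbf 1_A(\xi_0)]-q$ satisfy $a_{n+1}=(1-\lambda_n)a_n+\lambda_n(q_n-q)$. Iterating from an index $m$ and using (S2) gives
$$\limsup_n|a_n|\le\sup_{n_j\ge m}|q_{n_j}-q|+\sum_{n\ge m}2^{-n}.$$
Hence $a_n\to0$. Convergence of $x_n$ to $\mu(A')$ in probability would now force $q=\mu(A)\mu(A')$. □

*Proof of Theorem III.3:* For $\psi\in\Psi$, put $\zeta_k:=\psi(\xi_k)-\int\psi\,d\mu$. We claim that, almost surely, for every $T$,
$$\lim_{s\to\infty}\sup_{0\le t\le T}\Big|\sum_{k=\nu(s)}^{\nu(s+t)-1}\lambda_k\zeta_k\Big|=0.\tag{16}$$
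This is trivial in case (d). In case (b), the series $\sum_k\lambda_k\zeta_k$ converges almost surely.

In case (c), fix $\epsilon>0$ and consider a nonempty block $\nu(m)\le k<\nu(m+1)$. For large $m$, the block satisfies $\sum\lambda_k^2\le2\max\lambda_k$. By Hoeffding's maximal inequality, the probability that a partial sum in the block exceeds $\epsilon$ in absolute value is at most
$$2e^{-c/\max\lambda_k}\le2\sum_{k\text{ in the block}}e^{-c/\lambda_k},$$
where $c>0$ does not depend on $m$. The Borel–Cantelli lemma gives (16).

In case (a), let $\sigma_n:=\sum_{k<n}\zeta_k$. By Birkhoff's theorem, $\sigma_n/n$ converges almost surely. The estimate in Lemma A.4, with equal weights $1/n$, shows that the limit is zero. Since $\lambda_k-\lambda_{k+1}=\lambda_k/(k+2)$, summation by parts gives
$$\Big|\sum_{k=m}^{n-1}\lambda_k\zeta_k\Big|\le\Big(2c+\sum_{k=m}^{n-1}\lambda_k\Big)\sup_{k\ge m}\frac{|\sigma_k|}k,$$
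and (16) follows.

Fix a realization satisfying (16) for all $\psi\in\Psi$. Lemma A.3 applies to it for every sequence $s_j\to\infty$. Taking $s_j=t_j-T$ and using (14) gives $\mathrm{err}(x_n)\to0$.

Now let $f(S)$ have empty interior, and suppose that $f(x_n)$ does not converge. Choose $c\notin f(S)$ and $c'$ with
$$\liminf_nf(x_n)<c<c'<\limsup_nf(x_n).$$
There are indices $n_j<n_j'$ with $n_j\to\infty$ such that $f(x_{n_j})\le c$, $f(x_{n_j'})>c'$, and $f(x_n)>c$ for $n_j<n\le n_j'$. Pass to a limit trajectory $x$ for $s_j=t_{n_j}$. By Lemma A.5, $f(x(t))\le c$ for $t\ge0$. Uniform convergence then implies $t_{n_j'}>s_j+1$ for large $j$, so $f(x(t))\ge c$ on $(0,1]$. Thus $f\circ x=c$ on $(0,1]$, and $\dot x=0$ almost everywhere on that interval. This produces a stationary point with value $c$, a contradiction.

Therefore $f(x_n)$ converges. If $x_{n_j}\to p$, then $f$ is constant along any limit trajectory for $s_j=t_{n_j}$. By Lemma A.5, that trajectory is identically $p$, so $p\in S$. □

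*Proof of Theorem III.4:* Condition (S2) holds because $\lambda_n^{-1}=o(n)$.

*Step 1: controlled limits.* Consider runs with the given step sizes and $g_k=\sum_m\pi_{k,m}\nabla F_m(y_k)$, where each $\pi_k$ is a probability vector or zero. Since $J=1$ and the $g_k$ $(k\ge1)$ are bounded, (R1)–(R3) hold for all $s_j\to\infty$. Suppose that, for some control $\pi$,
$$\sum_{k\in W_j(0,t)}\lambda_k\pi_k\to\int_0^t\pi\qquad(0\le t\le T).$$
By continuity of the gradients, any limit in Lemma A.2 satisfies
$$Y(t+h)-Y(t)=\sum_m\Big(\int_t^{t+h}\pi_m\Big)\nabla F_m(x(t))+o(h).$$
Hence $x$ is a $\pi$-trajectory on $[0,T]$.

In particular, every control has a trajectory starting at $x^\star$. To see this, extend $\pi$ by $\mu$ beyond $T$, and take $x_0=x^\star$ and $s_j=t_j$. Let $\pi_k=0$ for $k<j$, and let $\pi_k$ be the mean of $\pi(\cdot-t_j)$ on $[t_k,t_{k+1}]$ for $k\ge j$. By monotonicity of $\nabla F_m$ and $\mathcal N_K$, the distance between two $\pi$-trajectories is nonincreasing.

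*Step 2: a cost estimate.* Given $\delta>0$, choose $\gamma>0$ with $f-f^\star\ge\gamma$ on $\{x\in K:\|x-x^\star\|\ge\delta\}$. Let $\beta>0$ bound $\Delta\|\nabla F_m\|$ on $K$ for all $m$. Convexity and Pinsker's inequality $\|\pi-\mu\|_1^2\le2H(\pi)$ show that a $\pi$-trajectory satisfies
$$\frac12\frac d{dt}\|x-x^\star\|^2\le-\gamma+\beta\|\pi-\mu\|_1\le-\frac\gamma2+\frac{\beta^2}\gamma H(\pi)$$
at almost every time at which $\|x-x^\star\|\ge\delta$.

Moving from distance $\delta$ to distance $2\delta$ therefore costs at least $3\gamma\delta^2/(2\beta^2)$. This proves the last assertion of the theorem. Also, a trajectory of cost at most $R$ enters $\{\|x-x^\star\|<\delta\}$ before time $T$ if
$$T>\Delta^2/\gamma+2\beta^2R/\gamma^2.\tag{17}$$

*Step 3: the samples.* Fix $T$ and take $s_n=t_n-T$, so that $X_n(T)=x_n$. With $e_1,\dots,e_M$ the coordinate vectors, put
$$\Lambda_n(t):=\sum_{k\in W_n(0,t)}\lambda_ke_{\xi_k}.$$
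Since $\lambda_k/\lambda_{k+1}=1+o(\lambda_k)$, we have $\lambda_k/\lambda_n\to1$ uniformly on $W_n(0,T)$. If this window has $w_n$ elements, then $w_n\lambda_n\to T$. Up to a deterministic uniform $o(1)$, the path $\Lambda_n(t)$ is thus $T/w_n$ times the sum of the first $\lfloor w_nt/T\rfloor$ vectors $e_{\xi_k}$ in the window.

We apply Mogulskii's theorem [26, Theorem 5.1.2]. It states that the rescaled partial sums of bounded i.i.d. vectors satisfy a large deviation principle in the uniform norm. The rate function has compact level sets. On absolutely continuous paths from $0$ it is the integral of the Cramér transform of the derivative, and it is infinite elsewhere. Here the Cramér transform is $H$. Hence $(\Lambda_n)$ satisfies the principle with speed $1/\lambda_n$ and a rate function $\mathcal H$ that equals the cost of $\pi$ at the path $\int_0^{\cdot}\pi$ and is infinite at all other paths.

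*Step 4: the lower bound.* Let $O$ be open, and let $\pi$ be a control on $[0,T]$ whose trajectory leads from $x^\star$ into $O$. There is $\eta>0$ such that, for $n\ge1/\eta$,
$$\|X_n(0)-x^\star\|<\eta\ \text{ and }\ \Big\|\Lambda_n-\int_0^{\cdot}\pi\Big\|_\infty<\eta\quad\Longrightarrow\quad x_n\in O.$$
Otherwise, Step 1 applied to a sequence of violating realizations would give a second $\pi$-trajectory from $x^\star$, ending outside $O$.

The two events on the left depend on disjoint sets of samples, so they are independent. The first has probability tending to $1$ by Theorem III.2(iii). By Step 3,
$$\liminf_n\lambda_n\log\mathbb P[x_n\in O]\ge-\int_0^TH(\pi(t))\,dt.$$
Optimize over $\pi$ and use $\inf_OV=\inf_OI$.

*Step 5: the upper bound.* Let $\Gamma$ be closed, and let $R>0$ satisfy $\limsup_n\lambda_n\log\mathbb P[x_n\in\Gamma]>-R$. It suffices to prove $\inf_\Gamma I\le R$. Fix $\delta>0$ and choose $T$ as in (17). By Step 3, for each $\eta>0$,
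$$\limsup_n\lambda_n\log\mathbb P\big[\operatorname{dist}(\Lambda_n,\{\mathcal H\le R\})\ge\eta\big]\le-R.$$
Hence there are $n_j\to\infty$ and realizations with $x_{n_j}\in\Gamma$ and $\operatorname{dist}(\Lambda_{n_j},\{\mathcal H\le R\})\to0$. Compactness of the level set and Step 1 give a control of cost at most $R$ with a trajectory ending in $\Gamma$.

By Step 2, this trajectory is within $\delta$ of $x^\star$ at some time before $T$. Start another trajectory from $x^\star$ at that time, using the rest of the same control. By Step 1, its endpoint $y_\delta\in K$ satisfies $d_\Gamma(y_\delta)\le\delta$, and $V(y_\delta)\le R$. Any cluster point $y$ of $y_\delta$ as $\delta\downarrow0$ lies in $\Gamma$ and satisfies $I(y)\le R$. □

*Proof of Theorem III.5:* Assume (5). Regard Algorithm 2 as a run with step sizes $\overline\lambda_k$ and $g_k=(\lambda_k/\overline\lambda_k)\mathsf G(y_k,\xi_k)$. Then $\|g_k\|\le B(\xi_k)$ for $k\ge1$, and
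$$\mathbb E\sum_{k\in W_j(a,b)}\overline\lambda_k\|g_k-\mathsf G(y_k,\xi_k)\|\le\Big(\int B\,d\mu\Big)\sum_{k\in W_j(a,b)}(\overline\lambda_k-\underline\lambda_k).$$
The right-hand side tends to zero, because the window is covered by boundedly many blocks of the form in (5). Choose the subsequence in Lemma A.4 so that these errors also vanish almost surely for all rational $a<b$. They then do not affect the limit $Y$ in Lemma A.3, and the proof of Theorem III.2 applies.

For the converse, take $J=1$, $Q_1=\mathrm{Id}$, $C=[0,1]$, and $F(x,\xi)=\frac12(x-\xi)^2$, with $\xi_n$ independent and uniform on $\{0,1\}$. The solution is $1/2$. Choose $\lambda_n=\overline\lambda_n$ if $\xi_n=1$ and $\lambda_n=\underline\lambda_n$ otherwise. For large $n$, we have $x_{n+1}=x_n+\lambda_n(\xi_n-x_n)$. Thus $a_n:=\mathbb E[x_n]-1/2$ satisfies
$$\overline\lambda_n-\underline\lambda_n=4(a_{n+1}-a_n)+2(\overline\lambda_n+\underline\lambda_n)a_n.$$
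If $x_n\to1/2$ in probability, then $a_n\to0$, and summing this identity over a block gives (5). □

*Proof of Corollary IV.1:* The set $K$ is semialgebraic, and condition (c) of Theorem III.3 holds. That theorem and Proposition II.1(iii) prove (i).

For (ii), Theorem III.3 and Proposition II.1(ii) give $d_{X^\star}(x_n)\to0$ almost surely. Fix such a realization. Then $y_n-x_n\to0$ and $x_{n+1}-x_n\to0$, and $P_C$ is eventually inactive.

Let $Z$ be the span of the $z_m$, and let $\Pi$ be the orthogonal projection onto $Z^\perp$. All stochastic gradients lie in $Z$. The function (1) depends only on the component of $x$ in $Z$ and is strictly convex on $Z$. Hence any two solutions differ by a vector of $Z^\perp$.

Write (2) as finitely many smooth inequalities $c_i\le0$, replacing the $\ell_1$ constraint by $\langle s,x\rangle-\theta_1\le0$ for $s\in\{\pm1\}^N$. Each $a_i:=\Pi\nabla c_i$ is a constant vector. Every subgradient of $\|\cdot\|_1$ at $x$ is a convex combination of sign vectors $s$ with $\langle s,x\rangle=\|x\|_1$. Therefore (3) gives, for large $n$,
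$$\Pi(x_{n+1}-x_n)\in\operatorname{span}\{a_i:c_i(x_n)>0\}.\tag{18}$$

Choose a cluster point $\bar x$ whose active set $\mathcal A:=\{i:c_i(\bar x)=0\}$ has the smallest cardinality, and put $E:=\operatorname{span}\{a_i:i\in\mathcal A\}$. Suppose that $x_n\not\to\bar x$. Then there is a closed ball of radius $r>0$ about $\bar x$ that the sequence leaves infinitely often and on which $c_i<0$ for all $i\notin\mathcal A$.

Take $x_{k_j}\to\bar x$, and let $k_j'$ be the first exit index from this ball after $k_j$. Along a subsequence, $x_{k_j'}$ converges to a cluster point $x'$ with $\|x'-\bar x\|=r$. Both $x'$ and $\bar x$ are solutions, so (18) gives
$$x'-\bar x=\Pi(x'-\bar x)\in E.$$
The active set of $x'$ is contained in $\mathcal A$, and by minimality it equals $\mathcal A$. Hence $\langle a_i,x'-\bar x\rangle=c_i(x')-c_i(\bar x)=0$ for all $i\in\mathcal A$. Thus $x'-\bar x\in E\cap E^\perp=\{0\}$, which contradicts $r>0$. □
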